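\documentclass[twoside,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Net}{\mathbb{S}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Tucker Approximation from a Randomly Sparsified Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dense multi-aspect data are often too large to store and decompose in full. The MACH method of Tsourakakis keeps every entry independently with probability $p$ and builds a Tucker approximation from the survivors. Its error bound contains the residuals of the sparsified tensor, and these can exceed the norm of the input even when the input has rank one.

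In this paper we determine how much accuracy this sampling costs. Take any tensor of fixed order with entries bounded by $b$. Let $\tau$ be its optimal Tucker error, $D$ the number of parameters of the Tucker model, and $r$ the largest target rank. From the MACH sample, for any $p$, we obtain a tensor of the prescribed ranks with expected squared error $\tau^2+O(b^2D/p+br\tau/\sqrt p)$. For equal ranks we prove a matching lower bound. Thus $\Theta(D/\epsilon+r^2/\epsilon^2)$ entries are necessary and sufficient for an excess error of $\epsilon b^2$ per entry. The optimal procedure is not efficient, but its analysis also gives new guarantees for two polynomial-time algorithms, one of them the unmodified MACH-HOSVD. For $n\times n$ matrices it shows that the Achlioptas--McSherry algorithm needs only $O(rn/\epsilon+n\log n)$ entries. No spectral gap or incoherence is assumed.
\end{abstract}

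\noindent{\bf Keywords: Tensors; Tucker Decompositions; Sparsification; Sample Complexity}

\section{Introduction}
\label{sec:intro}

A monitoring system records several quantities on many machines at every time step, and so produces a dense three-way tensor. Imaging, chemometrics and numerical simulation produce similar data. The Tucker decomposition summarizes such a tensor by a few principal components per mode and a small core. When the tensor is very large, one would like to discard most entries and still obtain a summary of the same size and almost the same quality.

Throughout, $\X\in\mathbb{R}^{I_1\times\dots\times I_d}$ has $d\ge2$ modes and $N=\prod_iI_i$ entries, each of absolute value at most $b$. The target ranks satisfy $1\le r_i\le\min(I_i,N/I_i)$. Let $\MM$ be the set of tensors whose mode-$i$ matricization has rank at most $r_i$ for every $i$. We put
\[
r=\max_i r_i,\qquad D=\sum_{i=1}^d r_iI_i+\prod_{i=1}^d r_i,\qquad
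\tau=\min_{\T\in\MM}\|\X-\T\|,\qquad \tau_i=\|X_{(i)}-X_{(i),r_i}\|,
\]
where $\|\cdot\|$ is the Frobenius norm and $X_{(i),r_i}$ is a best rank-$r_i$ approximation of the matricization $X_{(i)}$. The \emph{sparsification of $\X$ at rate $p$} is the tensor $\hat\X$ with independent entries, equal to $\X_\omega/p$ with probability $p$ and to $0$ otherwise.

Tsourakakis \cite{mach} proposed to return the truncated higher order SVD (HOSVD) $\breve\X$ of $\hat\X$, and called this algorithm MACH-HOSVD. His main theorem assumes $76\le I_i\le\sqrt N$ and $p\ge(8\log (N/I_i))^4/(N/I_i)$ for all $i$. It states that, with high probability,
\begin{equation}
\label{eq:old}
\|\X-\breve\X\|\le\min_i\Big\{\tau_i+4b\Big(\frac{r_iN}{pI_i}\Big)^{1/2}
+4\big(b\|X_{(i),r_i}\|\big)^{1/2}\Big(\frac{r_iN}{pI_i}\Big)^{1/4}
+\sum_{j\ne i}\|\hat X_{(j)}-\hat X_{(j),r_j}\|\Big\}.
\end{equation}
The last sum contains almost all of the sampling noise. For the all-ones $n\times\dots\times n$ tensor, with $r_i=1$, $p<1/2$ fixed and $n$ large, each of its terms is $(1+o(1))\sqrt{N(1-p)/p}$, which exceeds $\|\X\|$. In addition, the hypotheses require more than $n^{d-1}$ sampled entries, and they exclude streams with a long time mode.

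Later work, reviewed in Section~\ref{sec:background}, is much stronger when $\X$ has exactly low rank, when it has a spectral gap, or when the output may exceed the prescribed ranks. We keep the original problem: the input is arbitrary and the output must lie in $\MM$. Our contributions are the following.

\begin{itemize}
\item Our main result, which holds for all dimensions and sampling rates and compares the output with the \emph{best} Tucker approximation, with leading constant one.

\begin{theorem}
\label{thm:main}
Let $0<p\le1$ and $u\ge1$. Given $\hat\X$, $p$, $b$, $u$ and the ranks, Algorithm~\ref{alg:opt} returns $\breve\X\in\MM$ such that, with probability at least $1-e^{-u}$,
\begin{equation}
\label{eq:main}
\|\X-\breve\X\|^2\le\tau^2+C_d\left(\frac{b^2(D+u)}{p}+\frac{b\,(r+\sqrt u)\,\tau}{\sqrt p}\right).
\end{equation}
The constant $C_d$ depends only on $d$. The right-hand side also bounds $\Ex\|\X-\breve\X\|^2$.
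\end{theorem}

The usual perturbation argument, even with an optimal bound on the noise, gives $\|\X-\breve\X\|\le\tau+O(b\sqrt{D/p})$. After squaring, its cross term is $b\sqrt D\,\tau/\sqrt p$. Theorem~\ref{thm:main} replaces $\sqrt D$ by $r$, which does not depend on the dimensions. For an excess error of $\epsilon b^2N$, the expected number $pN$ of sampled entries drops from $O(D/\epsilon^2)$ to $O(D/\epsilon+r^2/\epsilon^2)$.

\item A proof that both terms are necessary.

\begin{theorem}
\label{thm:lower}
Let $r_1=\dots=r_d=r$, $I_i\ge2r$ for all $i$, $0<p\le1/100$ and $0\le t\le b\sqrt N$. Consider any randomized procedure that sees the sampled positions and their values and returns $\breve\X\in\MM$. There is a tensor $\X$ with entries bounded by $b$ and with $\tau\le t$ for which
\[
\Ex\|\X-\breve\X\|^2\ge\tau^2+c_d\min\Big\{b^2N,\ \frac{b^2D}{p}+\frac{b\,r\,t}{\sqrt p}\Big\},
\]
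where $c_d>0$ depends only on $d$.
\end{theorem}

Returning zero costs at most $b^2N$. Under these assumptions, the two theorems therefore determine the optimal excess error up to a factor depending on $d$.

\item Guarantees for polynomial-time algorithms. Algorithm~\ref{alg:opt} searches sets of exponential size, so Theorem~\ref{thm:main} is a statement about the information in the sample. For algorithms based on the SVD, our benchmark is the usual bound $\sum_i\tau_i^2\le d\tau^2$ for the HOSVD of the \emph{full} tensor.

\begin{theorem}
\label{thm:fast}
Let $u\ge1$, $L=u+\log N$ and $K_i=\max(I_i,N/I_i)$. There is an absolute constant $C$ such that each of the following holds with probability at least $1-7de^{-u}$.

(a) If $p\ge L/K_i$ for all $i$, the output of the unmodified MACH-HOSVD satisfies
\[
\|\X-\breve\X\|^2\le\sum_{i=1}^d\tau_i^2+\frac{Cb^2}{p}\sum_{i=1}^d\big(r_iK_i+\sqrt{uN}\big).
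\]
If $d=2$ and $r_1=r_2$, the sum $\sum_i\tau_i^2$ can be replaced by $\tau^2$.

(b) If $p\ge L/\sqrt N$, the polynomial-time Algorithm~\ref{alg:gram} returns $\breve\X\in\MM$ with
\[
\|\X-\breve\X\|^2\le\sum_{i=1}^d\tau_i^2+\frac{Cb^2}{p}\Big(D+L\sqrt N\sum_{i=1}^d r_i\Big).
\]
\end{theorem}
\end{itemize}

Both upper bounds rest on one geometric fact, Lemma~\ref{lem:width}. A tensor can have many nearly optimal Tucker approximations that lie far apart, but at the resolution of the noise they form a set whose Gaussian width is independent of the dimensions.

Section~\ref{sec:background} collects notation, earlier work and tools. Section~\ref{sec:meth} proves Theorems~\ref{thm:main} and~\ref{thm:fast}, Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:background}

Table~\ref{tab:symbol} lists the remaining symbols. The letters $C,c$ denote positive absolute constants, and $C_d,c_d$ denote positive constants that depend only on $d$. Their values may change from line to line.

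\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline\hline
$\X,\Y,\T,\dots$ & tensors, with matricizations $X_{(i)},Y_{(i)},T_{(i)},\dots$\\ \hline
$\times_i$ & mode-$i$ product\\ \hline
$\|A\|_2$, $\|A\|_*$ & spectral and nuclear norms of a matrix\\ \hline
$\tau(\Y)$ & distance from $\Y$ to $\MM$, so that $\tau=\tau(\X)$\\ \hline
$\|\Z\|_\circ$ & maximum of $\ip{\Z}{\W}$ over $\|\W\|\le1$ with ranks at most $(2r_1,\dots,2r_d)$\\ \hline
$w(\Net)$ & Gaussian width $\Ex\max_{\T\in\Net}\ip{\mathcal G}{\T}$, for a standard Gaussian $\mathcal G$\\ \hline
\end{tabular}
\caption{Symbols}
\label{tab:symbol}
\end{table}

\subsection{Tensors}

The set $\MM$ is closed. A mode product with a square matrix maps $\MM$ into itself. For $\T,\T'\in\MM$ and every mode $i$,
\begin{equation}
\label{eq:dual}
|\ip{\Z}{\T-\T'}|\le\|\Z\|_\circ\|\T-\T'\|,\qquad \|\Z\|_\circ\le\sqrt{2r_i}\,\|Z_{(i)}\|_2 .
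\end{equation}
Given orthogonal projectors $P_1,\dots,P_d$, we write $\PP\Z=\Z\times_1P_1\cdots\times_dP_d$. The map $\PP$ is an orthogonal projector, and \cite{hosvd}
\begin{equation}
\label{eq:hosvd}
\|\Z-\PP\Z\|^2\le\sum_{i=1}^d\|(\Id-P_i)Z_{(i)}\|^2 .
\end{equation}
The truncated HOSVD of $\Z$ is $\PP\Z$, where $P_i$ projects on the top $r_i$ left singular vectors of $Z_{(i)}$. Its squared error is at most $d$ times the optimum, and this factor is tight \cite{fg}. Computing the optimum is NP-hard already for $d=3$ and rank one \cite{hl}.

\subsection{Sampling and Low Rank Approximation}

\paragraph{Matrices}
For an $n\times n$ matrix, MACH is the algorithm of Achlioptas and McSherry \cite{am}, whose bound consists of the first three terms of \eqref{eq:old}. When $\tau$ is of order $bn$, that bound requires about $rn/\epsilon^4$ entries for an excess squared error $\epsilon b^2n^2$. The perturbation argument mentioned after Theorem~\ref{thm:main} lowers this to $rn/\epsilon^2$. The rate $rn/\epsilon$ is known for inputs of rank $r$ \cite{kmo}. Koltchinskii, Lounici and Tsybakov \cite{klt} obtain it for arbitrary inputs, up to a logarithm and with leading constant one, but their output need not have rank $r$. Du, Wang and Singh \cite{dws} and Kumar et al.\ \cite{kumar} bound the error of the truncated SVD for high-rank inputs, with a factor larger than one in front of $\tau$. Related excess error bounds for principal component analysis appear in \cite{rw}.

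\paragraph{Randomized Tensor Algorithms}
Nguyen, Drineas and Tran \cite{ndt}, Xia and Yuan \cite{xy}, and Zhou and Zhu \cite{zz} study sparsification in the tensor spectral norm. Xia and Yuan also estimate the HOSVD factors from about $\sqrt N$ entries, with a bound that depends on an eigengap. Algorithm~\ref{alg:gram} uses their estimate of the Gram matrices. For tensors of exactly low rank, minimax rates are known for well-conditioned Tucker models, up to a logarithm \cite{xyz}, and for Bernoulli or Poisson means of low CP rank \cite{zz}. Kumar et al.\ \cite{kumar} allow high rank under dense noise, but assume a spectral gap and lose a constant factor on $\tau^2$.

For arbitrary sampled inputs, the closest work is that of Barak and Moitra \cite{bm} and of Foster and Risteski \cite{fr}. The latter treat $n\times n\times n$ tensors in polynomial time with $\tilde O(r^2n^{3/2}/\epsilon)$ entries. They compete with bounded, orthogonally decomposable tensors of rank $r$, and their output need not have low rank. They also observe that an inefficient predictor needs only $O(rn/\epsilon)$ entries. Theorem~\ref{thm:lower} shows that a rate proportional to $1/\epsilon$ alone is impossible once the output must lie in $\MM$.

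\paragraph{Robust Estimation}
Two ideas in Algorithm~\ref{alg:opt} are borrowed. Its first stage fits a tensor to robust estimates of finitely many linear forms. This follows Lugosi and Mendelson \cite{lm} and is close to the light fitting of \cite{zz}. Its second stage adds robust estimates along a generic chain, as in Bartl and Mendelson \cite{bartl}. What we add is a small set on which to run the second stage.

\subsection{Probabilistic Tools}

Call a random tensor $\E$ \emph{$\kappa$-subgaussian} if $\Ex e^{\ip{\E}{\W}}\le e^{\kappa^2\|\W\|^2/2}$ for all $\W$. By Hoeffding's lemma, the error of a sparsification at rate $q$ is $(b/q)$-subgaussian. Besides the scalar Bernstein and Chernoff inequalities, we use the following results. In them $\Net$ is a finite set of tensors, $u\ge1$ and $L=u+\log N$.

\begin{enumerate}
\item[(F1)] \emph{Sudakov--Fernique} \cite[\S7.2]{ver}. If a map $\Phi$ into a Euclidean space satisfies $\|\T-\T'\|\le\|\Phi(\T)-\Phi(\T')\|$ on $\Net$, then $w(\Net)\le w(\Phi(\Net))$.

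\item[(F2)] \emph{Majorizing measures and generic chaining} \cite{tal}, \cite[\S\S8.5--8.6]{ver}. There are sets $\Net_k\subseteq\Net$, $k\ge0$, with $|\Net_k|\le2^{2^k}$ and $\Net_k=\Net$ for large $k$, such that $\sum_k2^{k/2}\dist(\T,\Net_k)\le Cw(\Net)$ for every $\T\in\Net$. If $\E$ is $\kappa$-subgaussian, then with probability at least $1-e^{-u}$,
\[
\max_{\T,\T'\in\Net}\ip{\E}{\T-\T'}\le C\kappa\big(w(\Net)+\sqrt u\,\diam\Net\big).
\]

\item[(F3)] \emph{Norms of sampled matrices.} Let $E$ be the mode-$i$ matricization of the error of a sparsification at rate $q$. Its entries are independent and centered, are bounded by $b/q$, and have variance at most $b^2/q$. By \cite[Corollary 3.12 and Remark 3.13]{bvh}, with probability at least $1-e^{-u}$,
\[
\|E\|_2\le Cb\big(\sqrt{K_i/q}+\sqrt L/q\big).
\]

\item[(F4)] \emph{Matrix Bernstein} \cite[Theorem 1.6]{tropp}. Let $Z_k$ be independent centered $n\times n$ matrices, $n\le N$, with $\|Z_k\|_2\le R$. Suppose that $\sum_k\Ex Z_kZ_k^T$ and $\sum_k\Ex Z_k^TZ_k$ have spectral norm at most $\sigma^2$. Then $\|\sum_kZ_k\|_2\le C(\sigma\sqrt L+RL)$ with probability at least $1-e^{-u}$.

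\item[(F5)] \emph{Convex concentration} \cite[Theorem 6.10]{blm}. A convex $1$-Lipschitz function of independent variables, each confined to an interval of length $R$, exceeds its mean by more than $R\sqrt{2u}$ with probability at most $e^{-u}$.
\end{enumerate}

Finally, one sparsification can be \emph{split} into $k$ independent ones. Let $q=1-(1-p)^{1/k}$, so that $p/k\le q\le p$. For each nonzero entry of $\hat\X$, toss $k$ independent coins of bias $q$, conditioned on at least one success. Put $\X_\omega/q$ in the copies whose coin succeeds, and put zero everywhere else. The $k$ copies are independent sparsifications of $\X$ at rate $q$.

\section{Proposed Method}
\label{sec:meth}

\subsection{Nearly Optimal Tucker Approximations}

For a tensor $\Y$ and $\delta\ge0$, define
\[
\KK_\delta(\Y)=\big\{\T\in\MM:\ \|\Y-\T\|^2\le\|\Y-\Z\|^2+2\delta\|\Z-\T\|\ \text{ for all }\Z\in\MM\big\}.
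\]
These are approximate minimizers in the sense of Ekeland \cite{ekeland}, and $\KK_0(\Y)$ is the set of best approximations of $\Y$. Expanding the squares, the condition reads
\begin{equation}
\label{eq:var}
\ip{\Y-\T}{\Z-\T}\le\tfrac12\|\Z-\T\|^2+\delta\|\Z-\T\|\qquad\text{for all }\Z\in\MM .
\end{equation}
Every $\T\in\KK_\delta(\Y)$ has the following three properties.

\begin{enumerate}
\item[(P1)] If a linear space contains $\T$ and is contained in $\MM$, then the projection of $\Y-\T$ on it has norm at most $\delta$. To see this, take $\Z=\T+s\W$ in \eqref{eq:var} with $\W$ in the space, and let $s\downarrow0$.

\item[(P2)] $\|\Y-\T\|\le\tau(\Y)+2\delta$. Indeed, taking for $\Z$ a best approximation gives $\|\Y-\T\|^2-\tau(\Y)^2\le2\delta(\|\Y-\T\|+\tau(\Y))$.

\item[(P3)] If $\|\Y-\Y'\|_\circ\le\delta'$, then $\T\in\KK_{\delta+\delta'}(\Y')$. This follows from \eqref{eq:dual} and \eqref{eq:var}.
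\end{enumerate}

We first show that an element of $\KK_\delta(\Y)$ is determined by its mode subspaces in a Lipschitz way, up to an error of order $\delta$. The constant involves neither $\tau(\Y)$ nor any singular value.

\begin{lemma}
\label{lem:lip}
Let $\T,\T'\in\KK_\delta(\Y)$, and let $P_i,P_i'$ project on the column spaces of $T_{(i)},T'_{(i)}$. Then
\[
\|\T-\T'\|^2\le C_d\big(\delta^2+\|\T-\PP'\T\|^2+\|\T'-\PP\T'\|^2\big).
\]
\end{lemma}

\begin{proof}
Put $\eta=\|\T-\PP'\T\|$. For $z\in\{0,2\}^d$ let
\[
\T(z)=\T\times_1\big(P_1'+z_1(\Id-P_1')\big)\cdots\times_d\big(P_d'+z_d(\Id-P_d')\big)\in\MM .
\]
The linear map applied here to $\T$ is self-adjoint, has eigenvalues in $[0,2^d]$, and fixes $\PP'\T$. Hence $\|\T(z)-\T\|\le2^d\eta$. By multilinearity the average of the $\T(z)$ is $\T$, and $\T(0)=\PP'\T$. Therefore
\[
\T-\PP'\T=\sum_{z\ne0}\big(\T(z)-\T\big).
\]
Applying \eqref{eq:var} to each summand gives
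\[
\ip{\Y-\T}{\T-\PP'\T}\le2^d(4^d\eta^2+\delta^2).
\]
The range of $\PP'$ is a linear space inside $\MM$ that contains $\T'$, so $\|\PP'(\Y-\T')\|\le\delta$ by (P1). Also $\ip{\T-\T'}{\T-\PP'\T}=\eta^2$. Consequently
\begin{align*}
\ip{\Y-\T'}{\T-\T'}
&=\ip{\Y-\T'}{\PP'(\T-\T')}+\ip{\Y-\T}{\T-\PP'\T}+\eta^2\\
&\le\delta\|\T-\T'\|+(8^d+1)\eta^2+2^d\delta^2 .
\end{align*}
Add the same inequality with $\T$ and $\T'$ exchanged. The left-hand sides sum to $\|\T-\T'\|^2$, and the bound $2\delta\|\T-\T'\|\le\frac12\|\T-\T'\|^2+2\delta^2$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:width}
For every $\Y$ and $\delta>0$ there is a finite set $\Net\subseteq\KK_\delta(\Y)$ such that every point of $\KK_\delta(\Y)$ is within $C_d\delta$ of $\Net$, and
\[
\diam\Net\le2\tau(\Y)+4\delta,\qquad w(\Net)\le C_d\,r\,\big(\tau(\Y)+\delta\big).
\]
\end{lemma}

\begin{proof}
The diameter bound holds for all of $\KK_\delta(\Y)$, by (P2). For the width, we encode each $\T\in\KK_\delta(\Y)$ by $d$ matrices that range over sets of small width. Fix a best approximation $\T^0$ of $\Y$.

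\emph{The encoding.} Fix a mode $i$. Choose $(N/I_i)\times r_i$ matrices $V^0$ and $V=V(\T)$ with orthonormal columns, whose ranges contain the row spaces of $T^0_{(i)}$ and $T_{(i)}$ respectively. Put $F^0=T^0_{(i)}V^0$ and $F=F_i(\T)=T_{(i)}V$. Then $T^0_{(i)}=F^0(V^0)^T$ and $T_{(i)}=FV^T$. After multiplying $V$ on the right by an orthogonal matrix, we may assume that $\ip{F}{F^0}=\|F^TF^0\|_*$. Then
\[
\ip{\T}{\T^0}=\tr\big(F^TF^0(V^0)^TV\big)\le\ip{F}{F^0}.
\]
Since $\|F\|=\|\T\|$ and $\|F^0\|=\|\T^0\|$, we obtain
\begin{equation}
\label{eq:procrustes}
\|F-F^0\|\le\|\T-\T^0\|\le2\tau(\Y)+2\delta .
\end{equation}
Let $Q$ project on the row space of $T_{(i)}$. The tensors $\T\times_iB$, with $B$ an arbitrary square matrix, form a linear space inside $\MM$. The projection on this space multiplies the mode-$i$ matricization on the right by $Q$. Hence (P1) gives $\|Y_{(i)}Q-T_{(i)}\|\le\delta$.

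Let $P^0$ project on the column space of $T^0_{(i)}$, and define the $I_i\times r_i$ matrix
\[
\Phi_i(\T)=P^0(F-F^0)+(\Id-P^0)Y_{(i)}QV .
\]
Then
\begin{equation}
\label{eq:code}
\|F_i(\T)-F^0-\Phi_i(\T)\|=\|(\Id-P^0)(T_{(i)}-Y_{(i)}Q)V\|\le\delta .
\end{equation}

\emph{The encodings have small width.} Let $G$ be a standard Gaussian $I_i\times r_i$ matrix. By \eqref{eq:procrustes} and $\|QV\|\le\sqrt{r_i}$, for every $\T\in\KK_\delta(\Y)$,
\[
\ip{G}{\Phi_i(\T)}\le\big(2\tau(\Y)+2\delta\big)\|P^0G\|+\sqrt{r_i}\,\|Y_{(i)}^T(\Id-P^0)G\| .
\]
The right-hand side does not depend on $\T$. We have $\Ex\|P^0G\|^2\le r_i^2$. Since $(\Id-P^0)T^0_{(i)}=0$, we also have
\[
\Ex\|Y_{(i)}^T(\Id-P^0)G\|^2=r_i\|(\Id-P^0)Y_{(i)}\|^2\le r_i\,\tau(\Y)^2 .
\]
Thus, with $\Phi=(\Phi_1,\dots,\Phi_d)$, every finite $\Net\subseteq\KK_\delta(\Y)$ satisfies
\begin{equation}
\label{eq:codewidth}
w(\Phi(\Net))\le\big(3\tau(\Y)+2\delta\big)\sum_ir_i .
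\end{equation}

\emph{The encodings control distances.} Let $\T,\T'\in\KK_\delta(\Y)$. In the notation of Lemma~\ref{lem:lip}, $(\Id-P_i')F_i(\T')=0$. So \eqref{eq:code} gives
\[
\|(\Id-P_i')T_{(i)}\|=\|(\Id-P_i')F_i(\T)\|\le\|F_i(\T)-F_i(\T')\|\le\|\Phi_i(\T)-\Phi_i(\T')\|+2\delta ,
\]
and the same holds with $\T$ and $\T'$ exchanged. By \eqref{eq:hosvd} and Lemma~\ref{lem:lip}, there is a constant $\beta$, depending only on $d$, with
\[
\|\T-\T'\|\le\beta\big(\|\Phi(\T)-\Phi(\T')\|+\delta\big).
\]
Let $\Net$ be a maximal subset of $\KK_\delta(\Y)$ with pairwise distances at least $2\beta\delta$. It is finite because $\KK_\delta(\Y)$ is bounded, and every point of $\KK_\delta(\Y)$ is within $2\beta\delta$ of it. On $\Net$ the last inequality implies $\|\T-\T'\|\le2\beta\|\Phi(\T)-\Phi(\T')\|$. The width bound now follows from (F1) and \eqref{eq:codewidth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

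When $p$ is small, a single entry of $\hat\X$ can be larger than $\|\X\|$, so we do not fit $\hat\X$ directly. We use clipped estimates of linear forms. Let $\psi_h$ clip a real number to $[-h,h]$. Given a sparsification $\hat\X'$ at rate $q\ge p/2$ and a number $v>0$, set $\ell_v(0)=0$ and, for $\W\neq0$,
\[
\ell_v(\W)=\frac1q\sum_\omega\psi_h\big(q\hat\X'_\omega\W_\omega\big),\qquad h=b\|\W\|\sqrt{q/v}.
\]

\begin{lemma}
\label{lem:clip}
For fixed $\W$ and $\lambda\ge1$, with probability at least $1-2e^{-\lambda v}$,
\[
|\ell_v(\W)-\ip{\X}{\W}|\le4\lambda b\|\W\|\sqrt{v/p}.
\]
\end{lemma}

\begin{proof}
Put $a_\omega=\X_\omega\W_\omega$ and $\sigma=b\|\W\|\sqrt{v/q}$. Then $\sum a_\omega^2\le b^2\|\W\|^2$. Since $|a-\psi_h(a)|\le a^2/(4h)$, the bias of $\ell_v(\W)$ is at most $\sigma/4$. The centered summands are independent, are bounded by $h/q$, and have total variance at most $b^2\|\W\|^2/q$. By Bernstein's inequality, their sum is at most $(\sqrt{2\lambda}+2\lambda/3)\sigma$ in absolute value with the stated probability. Finally, $q\ge p/2$ and $\sqrt2\,(1/4+\sqrt2+2/3)<4$.
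\end{proof}

\begin{lemma}
\label{lem:net}
There is a finite set $\WW$ of tensors of norm at most $1$, with $\log|\WW|\le C_dD$, such that $\|\Z\|_\circ\le2\max_{\W\in\WW}|\ip{\Z}{\W}|$ for every $\Z$.
\end{lemma}

\begin{proof}
The test tensors in the definition of $\|\cdot\|_\circ$ are exactly the products $\mathcal G\times_1U_1\cdots\times_dU_d$, where $\mathcal G$ has size $2r_1\times\dots\times2r_d$, $\|\mathcal G\|\le1$ and $\|U_i\|_2\le1$. Choose a $1/(2d+2)$-net in each of these $d+1$ unit balls, and let $\WW$ be the set of products of net points. The dimensions of the balls sum to at most $2^dD$, so the volume bound gives $|\WW|\le(4d+5)^{2^dD}$. Replacing the factors by net points one at a time changes the inner product with $\Z$ by at most $(d+1)\|\Z\|_\circ/(2d+2)=\|\Z\|_\circ/2$.
\end{proof}

Algorithm~\ref{alg:opt} uses half of the sample to find a pilot tensor $\Y$. Lemma~\ref{lem:width} turns the pilot into a list of candidates, and the other half of the sample selects one of them.

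\begin{algorithm}[!ht]
\caption{Two-stage Tucker approximation}
\label{alg:opt}
\begin{algorithmic}[1]
\REQUIRE $\hat\X$, $(r_1,\dots,r_d)$, $p$, $b$, $u$
\STATE Split $\hat\X$ into two independent sparsifications. Let $\ell$ and $\ell'$ be their clipped estimates.
\STATE $v\leftarrow D+u+\log(4|\WW|)$ and $\delta\leftarrow16b\sqrt{v/p}$.
\STATE Among the tensors $\Y$ with $|\ip{\Y}{\W}-\ell_v(\W)|\le\delta/4$ for all $\W\in\WW$, choose one that minimizes $\tau(\Y)$. If there is none, return $0$.
\STATE Take $\Net\subseteq\KK_\delta(\Y)$ from Lemma~\ref{lem:width}, and its subsets $\Net_k$ from (F2).
\STATE $k_0\leftarrow\lceil\log_2u\rceil$. For $\T\in\Net$ and $k\ge k_0$, let $\pi_k\T$ be a point of $\Net_k$ nearest to $\T$. Let $\pi_{k_0-1}\T=\T_0$, a fixed point of $\Net$.
\STATE For $\T\in\Net$ put $\Lambda(\T)=\sum_{k\ge k_0}\ell'_{2^{k+3}}(\pi_k\T-\pi_{k-1}\T)$.
\STATE Let $\breve\X$ minimize $\|\T\|^2-2\Lambda(\T)$ over $\Net$. If $\|\breve\X\|>b\sqrt N$, rescale it to have norm $b\sqrt N$.
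\RETURN $\breve\X$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The feasible set in step 3 is compact by Lemma~\ref{lem:net}, so the minimum exists when the set is nonempty. The rescaling in step 7 stays in $\MM$. It does not increase the error, because it is the projection on a ball that contains $\X$. Note that $\delta^2\le C_db^2(D+u)/p$.

\emph{The list contains a good candidate.} By Lemma~\ref{lem:clip} and a union bound, $\X$ is feasible in step 3 except with probability $2|\WW|e^{-v}=e^{-D-u}/2$. Condition on a first copy for which it is feasible. Then
\[
\tau(\Y)\le\tau,\qquad\|\X-\Y\|_\circ\le\delta,
\]
the second inequality by Lemma~\ref{lem:net}. Let $\T^*$ be a best approximation of $\X$. By (P3),
\[
\T^*\in\KK_\delta(\Y)\subseteq\KK_{2\delta}(\X).
\]
The membership gives a point $\T_1\in\Net$ with $\|\T_1-\T^*\|\le C_d\delta$. The inclusion then gives
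\begin{equation}
\label{eq:candidate}
\|\X-\T_1\|^2\le\tau^2+4\delta\|\T_1-\T^*\|\le\tau^2+C_d\delta^2 .
\end{equation}

\emph{The selection is accurate.} The second copy is independent of $\Net$. At level $k$ there are at most $2^{2^{k+1}}$ distinct increments $\pi_k\T-\pi_{k-1}\T$. Let $\lambda\ge1$. The conclusion of Lemma~\ref{lem:clip} holds for all increments at all levels, except with probability
\[
\sum_{k\ge k_0}2\cdot2^{2^{k+1}}e^{-\lambda2^{k+3}}\le4e^{-6\lambda u}.
\]
The increments of $\T$ sum to $\T-\T_0$. The first has norm at most $\diam\Net$, and $2^{k_0}\le2u$. For $k>k_0$ the increment has norm at most $\dist(\T,\Net_k)+\dist(\T,\Net_{k-1})$. Outside the exceptional event, (F2) and Lemma~\ref{lem:width} therefore give
\begin{equation}
\label{eq:select}
\Delta:=\max_{\T\in\Net}|\Lambda(\T)-\ip{\X}{\T-\T_0}|
\le\frac{C\lambda b}{\sqrt p}\big(w(\Net)+\sqrt u\,\diam\Net\big)
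\le\frac{C_d\lambda b}{\sqrt p}(r+\sqrt u)(\tau+\delta).
\end{equation}
Up to a constant that does not depend on $\T$, the objective in step 7 differs from $\|\X-\T\|^2$ by at most $2\Delta$. Hence
\[
\|\X-\breve\X\|^2\le\|\X-\T_1\|^2+4\Delta .
\]
Since $r^2\le D$, we have $b(r+\sqrt u)/\sqrt p\le\delta$. So \eqref{eq:candidate} and \eqref{eq:select} with $\lambda=1$ give \eqref{eq:main}. The total failure probability is at most $e^{-D-u}/2+4e^{-6u}\le e^{-u}$.

\emph{Expectation.} Integrating over $\lambda$ shows that the conditional mean of $\Delta$ also satisfies \eqref{eq:select}, with $\lambda$ replaced by a constant. When $\X$ is not feasible, the squared error is at most $4b^2N$. Since $N\le e^{\sum_iI_i}\le e^D$, this event contributes at most $2b^2$ to the expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

Lemma~\ref{lem:width} also shows that low rank approximation is stable under random noise.

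\begin{lemma}
\label{lem:stable}
Let $\X$ be any fixed tensor, let $\E$ be $\kappa$-subgaussian, and let $\delta>0$ and $u\ge1$. The following holds with probability at least $1-e^{-u}$. If $\|\E\|_\circ\le\delta$, then every $\T\in\MM$ with $\|\X+\E-\T\|^2\le\tau(\X+\E)^2+\delta^2$ satisfies
\[
\|\X-\T\|^2\le\tau^2+C_d\big(\delta^2+\kappa(r+\sqrt u)\tau\big).
\]
\end{lemma}

\begin{proof}
Let $\T^*$ be a best approximation of $\X$. Comparing $\T$ with $\T^*$ gives
\begin{equation}
\label{eq:basic}
\|\X-\T\|^2\le\tau^2+\delta^2+2\ip{\E}{\T-\T^*}.
\end{equation}
By \eqref{eq:dual}, the last term is at most $2\delta(\|\X-\T\|+\tau)$. If $\tau\le\delta$, this yields $\|\X-\T\|\le4\delta$ and we are done. Assume $\tau>\delta$.

Let $\Net$ be the set that Lemma~\ref{lem:width} provides for $\KK_{2\delta}(\X)$. It is deterministic. By (F2), with probability at least $1-e^{-u}$,
\[
\max_{\Z,\Z'\in\Net}\ip{\E}{\Z-\Z'}\le C_d\kappa(r+\sqrt u)\tau .
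\]
Let $\T'$ minimize $\|\X+\E-\Z\|^2+2\delta\|\Z-\T\|$ over $\Z\in\MM$. Comparison with $\Z=\T$ shows that $\|\T'-\T\|\le\delta/2$. The triangle inequality shows that $\T'\in\KK_\delta(\X+\E)$, and so $\T'\in\KK_{2\delta}(\X)$ by (P3). Thus both $\T$ and $\T^*$ are within $C_d\delta$ of $\Net$. By \eqref{eq:dual}, moving them to $\Net$ changes $\ip{\E}{\T-\T^*}$ by at most $C_d\delta^2$. The claim follows from \eqref{eq:basic}.
\end{proof}

We apply this lemma only to matrices, so that its constant is absolute.

\begin{proof}[Proof of Theorem~\ref{thm:fast}(a)]
Let $\E=\hat\X-\X$, and let $P_i$ project on the top $r_i$ left singular vectors of $\hat X_{(i)}$. By (F3) and $p\ge L/K_i$, we have $\|E_{(i)}\|_2^2\le Cb^2K_i/p$ with probability at least $1-e^{-u}$. The matrix $P_i\hat X_{(i)}$ is a best rank-$r_i$ approximation of $X_{(i)}+E_{(i)}$. Apply Lemma~\ref{lem:stable} to $X_{(i)}$ with ranks $(r_i,r_i)$, $\kappa=b/p$ and $\delta^2=2Cr_ib^2K_i/p$. Since $\tau_i\le b\sqrt N$ and $\sqrt N\le K_i$, we get
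\begin{equation}
\label{eq:mode}
\|(\Id-P_i)X_{(i)}\|^2\le\|X_{(i)}-P_i\hat X_{(i)}\|^2\le\tau_i^2+\frac{Cb^2}{p}\big(r_iK_i+\sqrt{uN}\big).
\end{equation}
These bounds hold for all $i$ with probability at least $1-2de^{-u}$. The output is $\breve\X=\PP\hat\X$, so by orthogonality
\begin{equation}
\label{eq:pyth}
\|\X-\breve\X\|^2=\|\X-\PP\X\|^2+\|\PP\E\|^2 .
\end{equation}
The first term is bounded by \eqref{eq:hosvd} and \eqref{eq:mode}. The second is at most $r_1\|E_{(1)}\|_2^2$. If $d=2$ and $r_1=r_2$, the output is the truncated SVD $P_1\hat X_{(1)}$, and \eqref{eq:mode} is already the claim.
\end{proof}

\begin{algorithm}[!ht]
\caption{HOSVD from a split sample, with the Gram estimate of \cite{xy}}
\label{alg:gram}
\begin{algorithmic}[1]
\REQUIRE $\hat\X$, $(r_1,\dots,r_d)$, $p$
\STATE Split $\hat\X$ into three independent sparsifications $\hat\X^1,\hat\X^2,\hat\X^3$.
\FOR{$i=1$ to $d$}
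\STATE $A_1\leftarrow\hat X^1_{(i)}$ and $A_2\leftarrow\hat X^2_{(i)}$.
\STATE $S\leftarrow A_1A_1^T$ if $I_i>\sqrt N$, and $S\leftarrow\frac12(A_1A_2^T+A_2A_1^T)$ otherwise.
\STATE $P_i\leftarrow$ the projector on the eigenvectors of the $r_i$ largest eigenvalues of $S$.
\ENDFOR
\RETURN $\breve\X=\hat\X^3\times_1P_1\cdots\times_dP_d$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(b)]
The three copies have rate $q\in[p/3,p]$. If $I_i>\sqrt N$, the proof of \eqref{eq:mode} applies, with $K_i=I_i$. So consider a mode with $n=I_i\le\sqrt N$. Write $A=X_{(i)}$, $M=N/n$ and $E_k=A_k-A$ for $k=1,2$. Let $V$ be an $M\times n$ matrix with orthonormal columns whose range contains the row space of $A$. Put $B=AV$ and $\bar E=\frac12(E_1+E_2)V$. Since $A=BV^T$,
\begin{equation}
\label{eq:gram}
S-(B+\bar E)(B+\bar E)^T=\tfrac12(E_1E_2^T+E_2E_1^T)-\bar E\bar E^T .
\end{equation}

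Let $W$ be a fixed $M\times n$ matrix with rows $W_m$. Then $E_kW=\sum_{j,m}(E_k)_{jm}e_jW_m$ is a sum of independent centered matrices. Its two variance matrices are dominated by $(b^2/q)\|W\|^2\Id$ and $(b^2/q)nW^TW$. By (F4), with probability at least $1-e^{-u}$,
\begin{equation}
\label{eq:bern}
\|E_kW\|_2\le Cb\Big(\sqrt{nL/p}\,\|W\|_2+\frac Lp\max_m\|W_m\|\Big).
\end{equation}
Taking $W=V$ and using $L/p\le\sqrt N$ gives $\|\bar E\|_2^2\le Cb^2L\sqrt N/p$.

Next, (F3) gives $\|E_2\|_2\le Cb\sqrt{M/p}$. By Chernoff's inequality and a union bound, with probability at least $1-e^{-u}$ no column of $A_2$ has more than $C(np+L)$ nonzero entries. Every column of $E_2$ then has squared norm at most $Cb^2(n/p+L/p^2)\le Cb^2N/L$. Conditioning on $E_2$ and taking $W=E_2^T$ in \eqref{eq:bern} gives $\|E_1E_2^T\|_2\le Cb^2\sqrt{NL}/p$.

Hence $\|\bar E\|_2^2$ and the spectral norm of \eqref{eq:gram} are both at most $h=Cb^2L\sqrt N/p$. Since $P_i$ maximizes $\tr(PS)$ among orthogonal projectors $P$ of rank $r_i$, the matrix $P_i(B+\bar E)$ approximates $B+\bar E$ within $2r_ih$ of the optimal squared error at rank $r_i$. The matrix $\bar E$ is $(b/q)$-subgaussian, and $BB^T=AA^T$. Lemma~\ref{lem:stable}, applied to $B$ with $\delta^2=2r_ih$, gives
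\[
\|(\Id-P_i)A\|^2\le\|B-P_i(B+\bar E)\|^2\le\tau_i^2+Cr_ib^2L\sqrt N/p .
\]
For each mode we used at most six events, each failing with probability at most $e^{-u}$.

Finally, let $\E=\hat\X^3-\X$, which is independent of $\PP$. Given $\PP$, the function $\|\PP\E\|$ is convex and $1$-Lipschitz in $\E$, and its second moment is at most $(b^2/q)\prod_ir_i$. By (F5), with probability at least $1-e^{-u}$,
\[
\|\PP\E\|^2\le Cb^2\Big(\frac{\prod_ir_i}{p}+\frac u{p^2}\Big)\le\frac{Cb^2}{p}\big(D+\sqrt N\big).
\]
We conclude by \eqref{eq:pyth} and \eqref{eq:hosvd}.
\end{proof}

\paragraph{Remarks}
\textbf{(1)} For an $n\times n$ matrix and constant $u$, Theorem~\ref{thm:fast}(a) reads $\|A-\hat A_r\|^2\le\|A-A_r\|^2+O(b^2rn/p)$, provided $p\ge C(\log n)/n$. By Theorem~\ref{thm:lower}, the order of the additive term is optimal when $r/n\le p\le1/100$.

\textbf{(2)} Suppose the ranks are equal and the time mode is long, in the sense that $I_d\ge L^2\prod_{i<d}I_i$. Then $L\sqrt N\le I_d$, and the additive term in Theorem~\ref{thm:fast}(b) is at most $C_db^2D/p$. For such streams, a polynomial-time algorithm matches the HOSVD guarantee up to an additive term that is unavoidable even when $\tau=0$.

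\textbf{(3)} Both algorithms start from the original MACH sample. The sampling stage therefore remains parallel and can be run on a stream.

\section{Lower Bounds}
\label{sec:lower}

We prove Theorem~\ref{thm:lower}. By scaling, assume $b=1$. We draw $\X$ from finitely supported distributions and bound the average excess error from below.

A \emph{cell} is a product of index intervals, and its volume is the number of its entries. A cell of volume at least $x\ge1$ contains a cell of volume between $x/2$ and $x$. Indeed, we can grow a single entry by lengthening one side at a time by one, and each step at most doubles the volume.

\subsection{Tensors of Exactly Low Rank}

Take $m$ disjoint cells of common volume $\nu\le1/p$. Give each cell an independent uniform sign, and let $\X$ equal that sign on the cell and $0$ outside the cells. The sample misses a given cell with probability $(1-p)^\nu\ge1/4$. Conditioned on this, every procedure has expected squared error at least $\nu$ on the cell. The total expected squared error is thus at least $m\nu/4$. We use two layouts, and in both of them $\X\in\MM$.

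In the first, every mode has $r$ disjoint intervals of equal length, and the cells are their $m=r^d$ products. Volumes up to $\prod_i\lfloor I_i/r\rfloor\ge N/(2r)^d$ are available, so the error is at least $c_d\min(N,r^d/p)$.

In the second, fix modes $i\ne j$. Use all singletons in mode $i$, $r$ disjoint intervals of equal length in mode $j$, and one interval in each other mode. Now $m=rI_i$, and volumes up to $N/(2rI_i)$ are available. The error is at least $c\min(N,rI_i/p)$.

Taking the worst of these distributions, we obtain an input with $\tau=0$ and
\begin{equation}
\label{eq:lowA}
\Ex\|\X-\breve\X\|^2\ge c_d\min(N,D/p).
\end{equation}

\subsection{Tensors with Nearly Tied Components}

Let $a_d\ge6$ be a constant to be fixed below. If $rt/\sqrt p\le a_dD/p$, then \eqref{eq:lowA} proves the theorem. So assume $rt/\sqrt p>a_dD/p$. It suffices to prove an excess error of at least $c\,rt/\sqrt p$.

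\paragraph{The distribution}
Since $D\ge r^2$, we have $t^2/r^2\ge36/p$. Choose $2r$ disjoint intervals of equal length in each of modes $1$ and $2$, and one interval in each other mode. Volumes up to $N/(16r^2)\ge t^2/(16r^2)$ are available, so we can give the $4r^2$ cells a common volume
\[
\frac{t^2}{32r^2}\le\nu\le\frac{t^2}{16r^2}.
\]
Then $p\nu\ge1$. Put $\gamma=1/(10\sqrt{p\nu})\le1/10$.

Let $H$ be the $r\times r$ Hartley matrix, scaled as $H_{jk}=\cos(2\pi jk/r-\pi/4)$. It satisfies $|H_{jk}|\le1$ and $HH^T=(r/2)\Id$. For an $r\times r$ matrix $B$, let $\mathcal J(B)$ be the tensor that vanishes outside the cells and is constant on each cell, with values given by
\[
J(B)=\begin{pmatrix}H&B\\0&H\end{pmatrix}.
\]
Draw a uniform $r\times r$ sign matrix $\Theta$. Fill cell $(j,k)$ of the upper right block with independent signs of mean $\gamma\Theta_{jk}$. Elsewhere let $\X$ agree with $\mathcal J(0)$. The entries of $\X$ are bounded by $1$, we have $\tau\le\|\X\|\le2r\sqrt\nu\le t$, and $\Ex[\X\mid\Theta]=\mathcal J(\gamma\Theta)$.

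\paragraph{Reduction to a convex function}
Define
\[
f(\Y)=\max_{\T\in\MM}\big(2\ip{\Y}{\T}-\|\T\|^2\big)=\|\Y\|^2-\tau(\Y)^2 ,
\]
which is convex in $\Y$. Let $\bar\X$ be the conditional mean of $\X$ given the sample. Given the sample, the output is independent of $\X$. Since it lies in $\MM$,
\begin{equation}
\label{eq:jensen}
\Ex\big[\|\X-\breve\X\|^2-\tau^2\big]=\Ex f(\X)-\Ex\big[2\ip{\bar\X}{\breve\X}-\|\breve\X\|^2\big]\ge\Ex f(\X)-\Ex f(\bar\X).
\end{equation}
Let $\PP$ be the orthogonal projector on the tensors that are constant on each cell and vanish elsewhere. It is a product of mode projectors, so it maps $\MM$ into itself. A tensor in its range lies in $\MM$ exactly when its matrix of cell values has rank at most $r$. Hence $f(\mathcal J(B))/\nu$ is the sum of the $r$ largest eigenvalues of
\[
J(B)J(B)^T=\frac r2\Id+\begin{pmatrix}0&BH^T\\HB^T&0\end{pmatrix}+\begin{pmatrix}BB^T&0\\0&0\end{pmatrix}.
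\]
The eigenvalues of the middle matrix are $\pm\sqrt{r/2}$ times the singular values of $B$. The last matrix is positive semidefinite with trace $\|B\|^2$. Therefore
\begin{equation}
\label{eq:sandwich}
0\le\frac{f(\mathcal J(B))}{\nu}-\frac{r^2}2-\sqrt{r/2}\,\|B\|_*\le\|B\|^2 .
\end{equation}

\paragraph{A lower bound on $\Ex f(\X)$}
We have $\|\Theta\|^2=r^2$ and $\Ex\tr\big((\Theta\Theta^T)^2\big)\le2r^3$. H\"older's inequality for the singular values gives $r^2\le(\Ex\|\Theta\|_*)^{2/3}(2r^3)^{1/3}$, that is, $\Ex\|\Theta\|_*\ge r^{3/2}/\sqrt2$. By Jensen's inequality and \eqref{eq:sandwich},
\begin{equation}
\label{eq:ftrue}
\Ex f(\X)\ge\Ex f(\mathcal J(\gamma\Theta))\ge\nu\big(r^2/2+\gamma r^2/2\big).
\end{equation}

\paragraph{An upper bound on $\Ex f(\bar\X)$}
Write $\PP\bar\X=\mathcal J(\bar B)$, and let $s_{jk}$ be the sum of the sampled signs in the random cell $(j,k)$. By Bayes' rule, the conditional mean of $\Theta_{jk}$ is $\tanh(s_{jk}\operatorname{artanh}\gamma)$. Its absolute value is at most $\gamma|s_{jk}|$, because $s_{jk}$ is an integer and $\tanh$ is subadditive on $[0,\infty)$. On the unsampled entries of the cell, $\bar\X$ equals $\gamma$ times this mean. Since $1/\nu=100p\gamma^2\le\gamma^2$,
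\[
|\bar B_{jk}|\le(1/\nu+\gamma^2)|s_{jk}|\le2\gamma^2|s_{jk}| .
\]
Also $\Ex s_{jk}^2\le p\nu+(p\nu\gamma)^2\le2p\nu$. Hence $\Ex\|\bar B\|^2\le2\gamma^2r^2/25$. Using $\|\bar B\|_*\le\sqrt r\|\bar B\|$ in \eqref{eq:sandwich}, we find
\begin{equation}
\label{eq:fpost}
\Ex f(\PP\bar\X)\le\nu\big(r^2/2+\gamma r^2/5+2\gamma^2r^2/25\big)\le\nu\big(r^2/2+\gamma r^2/4\big).
\end{equation}

It remains to account for $\Z=\bar\X-\PP\bar\X$. For $\T\in\MM$, orthogonality and \eqref{eq:dual} give
\begin{align*}
2\ip{\bar\X}{\T}-\|\T\|^2
&=\big(2\ip{\PP\bar\X}{\PP\T}-\|\PP\T\|^2\big)+\big(2\ip{\Z}{\T-\PP\T}-\|\T-\PP\T\|^2\big)\\
&\le f(\PP\bar\X)+\|\Z\|_\circ^2 .
\end{align*}
The tensor $\Z$ is a conditional mean of $\X-\PP\X=(\Id-\PP)(\X-\mathcal J(\gamma\Theta))$. Given $\Theta$, the latter is $1$-subgaussian by Hoeffding's lemma. Jensen's inequality, Lemma~\ref{lem:net} and the usual bound on a maximum of subgaussian variables yield
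\[
\Ex\|\Z\|_\circ^2\le4\,\Ex\max_{\W\in\WW}\ip{\X-\PP\X}{\W}^2\le C\log(2|\WW|)\le C_dD .
\]
Combining this with \eqref{eq:jensen}, \eqref{eq:ftrue} and \eqref{eq:fpost}, the average excess error is at least
\[
\frac{\nu\gamma r^2}{4}-C_dD=\frac{r^2}{40}\sqrt{\frac\nu p}-C_dD\ge\frac{rt}{230\sqrt p}-C_dD .
\]
The constant $C_d$ here does not depend on $a_d$. With $a_d=\max(6,460C_d)$, the last expression is at least $rt/(460\sqrt p)$. This proves Theorem~\ref{thm:lower}. \qed

\subsection{Discussion}

\paragraph{The sampling rate}
Take equal ranks with $I_i\ge2r$, and put $t=b\sqrt N$ and $m=pN$. Theorems~\ref{thm:main} and~\ref{thm:lower} show that, for $m\le N/100$, the optimal worst-case expected excess error per entry has order
\[
b^2\min\big\{1,\ D/m+r/\sqrt m\big\}.
\]
This is the sample complexity $\Theta(D/\epsilon+r^2/\epsilon^2)$, valid for small $\epsilon$ and sample sizes in that range. The two terms cross at $m=(D/r)^2$. A matrix has fewer entries than this, so for matrices the second term never dominates. For an $n\times\dots\times n$ tensor with $d\ge3$ and fixed $r$, the decay changes from $n/m$ to $1/\sqrt m$ when $m$ is of order $n^2$.

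\paragraph{The limits of MACH-HOSVD}
The dependence on $K_i/p$ in Theorem~\ref{thm:fast}(a) comes from the algorithm and not from our analysis. Let $d\ge3$, $I_i=n$, $r_i=1$ and $M=n^{d-1}$. Fix a small constant $c>0$ and let $1/n\le p\le c^2/16$. Take $X_{(1)}=a\mathbf 1^T$ with $a=(1,\alpha,\dots,\alpha)^T$, where $\theta=\alpha\sqrt{n-1}=c/\sqrt p\ge4$. Then $\alpha\le2c$, $b=1$ and $\tau=0$.

With probability tending to one as $n\to\infty$, the first row of $\hat X_{(1)}$ has norm at least $\sqrt{M/(2p)}$. By (F3), the other rows form a matrix of spectral norm at most $\theta\sqrt M+C\alpha\sqrt{M/p}$, which is at most half as large if $c$ is small. The top left singular vector thus has norm at most $1/2$ outside its first coordinate. Its inner product with $a$ is at most $1+\theta/2$ in absolute value, so
\[
\|\X-\breve\X\|^2\ge M\big(1+\theta^2-(1+\theta/2)^2\big)\ge M\theta^2/2=c^2n^{d-1}/(2p).
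\]
On the same sample, Algorithm~\ref{alg:gram} has squared error $O(n^{d/2}\log n/p)$ and Algorithm~\ref{alg:opt} has squared error $O(n/p)$.

\section{Conclusions}
\label{sec:concl}

We studied Tucker approximation of an arbitrary bounded tensor from independently sampled entries, and obtained the following.
\begin{itemize}
\item An excess squared error of order $b^2D/p+br\tau/\sqrt p$ over the best approximation, with an output of the prescribed ranks, and a matching lower bound for equal ranks.
\item A bound for MACH-HOSVD that contains no residuals of the sparsified tensor, and a gap-free bound for a polynomial-time variant that works from about $r\sqrt N\log N+D$ entries.
\end{itemize}
The constant $C_d$ in Theorem~\ref{thm:main} grows exponentially with $d$, and we do not know whether it must. We also leave open the best error achievable in polynomial time. The reductions from random constraint satisfaction problems in \cite{bm,fr} suggest that, for cubic tensors of order three, efficient algorithms cannot attain the bound of Theorem~\ref{thm:main}.

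\begin{thebibliography}{99}
\small

\bibitem{am} D.~Achlioptas and F.~McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 54(2), 2007.

\bibitem{bvh} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44(4), 2016.

\bibitem{bm} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016. arXiv:1501.06521.

\bibitem{bartl} D.~Bartl and S.~Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{hosvd} L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21(4), 2000.

\bibitem{dws} S.~S. Du, Y.~Wang, and A.~Singh. On the power of truncated SVD for general high-rank matrix estimation problems. arXiv:1702.06861, 2017.

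\bibitem{ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.

\bibitem{fg} M.~Fahrbach and M.~Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

\bibitem{fr} D.~J. Foster and A.~Risteski. Sum-of-squares meets square loss: fast rates for agnostic tensor completion. In \emph{COLT}, 2019. arXiv:1905.13283.

\bibitem{hl} C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60(6), 2013.

\bibitem{kmo} R.~H. Keshavan, A.~Montanari, and S.~Oh. Matrix completion from noisy entries. arXiv:0906.2027, 2009.

\bibitem{klt} V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 39(5), 2011.

\bibitem{kumar} S.~Kumar, X.~Luo, H.~Xu, C.~M. Madrid~Padilla, O.~H. Madrid~Padilla, and D.~Wang. Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382, 2025.

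\bibitem{lm} G.~Lugosi and S.~Mendelson. Near-optimal mean estimators with respect to general norms. arXiv:1806.06233, 2018.

\bibitem{ndt} N.~H. Nguyen, P.~Drineas, and T.~D. Tran. Tensor sparsification via a bound on the spectral norm of random tensors. arXiv:1005.4732, 2010.

\bibitem{rw} M.~Rei{\ss} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.}, 48(2), 2020.

\bibitem{tal} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4), 2012.

\bibitem{mach} C.~E. Tsourakakis. MACH: fast randomized tensor decompositions. arXiv:0909.4969, 2009.

\bibitem{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{xy} D.~Xia and M.~Yuan. Effective tensor sketching via sparsification. arXiv:1710.11298, 2017.

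\bibitem{xyz} D.~Xia, M.~Yuan, and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. arXiv:1711.04934, 2017.

\bibitem{zz} Z.~Zhou and Y.~Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.

\end{thebibliography}

\end{document}
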